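# Optimal confidence regions of stochastic variational inequalities: an error bound can beat the root-N rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The error bound approach of Liu and Zhang uses $N$ samples to build a ball that contains a solution of a stochastic variational inequality with prescribed probability. It needs a known global error bound modulus and a known sub-Gaussian constant, and its radius is at least of order $N^{-1/2}$. We study how small a ball with this guarantee can be at a given problem whose feasible set is a polytope, whose sample mappings are bounded in $C^2$, and which has a nondegenerate solution. We construct one ball, valid for every $N$ without smoothness or nondegeneracy, whose radius at each such problem is at most $(\varrho+o_P(1))/\sqrt N$ for an explicit $\varrho$. If a nondegenerate solution is not isolated, the error bound supplies control variates, and for generic noise with finitely many factors the radius falls to $O_P(\sqrt{\log N}/N)$. We prove matching lower bounds when the two known constants are large enough and either the mean mapping is monotone or all solutions are nondegenerate. Then $\varrho$ cannot be lowered, and if the reduced Jacobian is nonzero at all solutions, no rate better than $\sqrt{\log N}/N$ is possible.

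**KEYWORDS** Stochastic variational inequalities; error bounds; non-asymptotic confidence regions; control variates; lower bounds

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 90C15; 62G15

## 1. Introduction

Let $\mathcal C\subset\mathbb R^n$ be a compact polytope with nonempty interior. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal C$ such that
$$(y-x)^Tf(x)\ge0\quad\forall y\in\mathcal C,\qquad f(x):=\mathbb E[F(x,\xi)].\tag{1}$$
The mapping $f$ is unknown, and one observes independent copies $F_1,\dots,F_N$ of the random mapping $F=F(\cdot,\xi)$.

The normal map approach [2,3] gives asymptotic confidence regions for a locally unique solution. Liu and Zhang [1] dispense with uniqueness by assuming an error bound with a known modulus $c$. They solve a sample average approximation (SAA), evaluate its solution $x_N$ on $N'$ new samples, and report the ball around $x_N$ of radius
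$$c\left(\lambda\sigma/\sqrt{N'}+\|f_N(x_N)-f'_{N'}(x_N)\|\right).\tag{2}$$
Here $f_N,f'_{N'}$ are the two sample means, $\sigma$ is a sub-Gaussian constant and $\lambda$ sets the level. The guarantee is that the ball contains *some* solution.

One might expect that only the constant in (2) can be improved when $F(x,\xi)$ has nonsingular covariance. This is false. Take $\mathcal C=[-1,1]^2$ and
$$F(x,\xi)=(x_1,0)^T+U(\omega x_2)\,\xi,\tag{3}$$
where $U(s)$ is rotation by the angle $s$ and $\xi$ is uniform on the unit circle. The solutions form the segment $x_1=0$, and the law of $F(x,\xi)$ at each point is the same for all $\omega$. Yet, for large enough $c$ and $\sigma$, the optimal radius has order $N^{-1/2}$ if $\omega=0$ and order $\sqrt{\log N}/N$ otherwise.

To see the reason, let $\omega=\pi$. Every problem compatible with the data has a small residual at $(0,1/2)$, so the error bound places an exact solution nearby. The second component of its mean mapping is nearly flat, and must therefore vanish at $(0,1/2)$ up to second-order terms. Thus the sample mean of that component reveals its own sampling error. In (3), this equals the sampling error of the first component at the origin, which can now be subtracted.

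We develop this observation in three steps.

**Step 1.** We identify a space of control variates supplied by the error bound, and a number $\varrho$ that measures the noise they leave (Section 2.3).

**Step 2.** We build a ball that finds these control variates from the data and retains the non-asymptotic guarantee (Theorem 3.1).

**Step 3.** We construct nearby problems that satisfy an error bound exactly, and use them to prove lower bounds (Theorem 3.2).

Suppose that the sample mappings are bounded in $C^2$, and that either all solutions are nondegenerate, or $f$ is monotone and has a nondegenerate solution. Suppose also that the reduced Jacobians are nonzero and that $c,\sigma$ are large enough. The outcome is then
$$\text{optimal radius}\ \begin{cases}\sim\varrho/\sqrt N,&\varrho>0,\\ \asymp\sqrt{\log N}/N,&\varrho=0\text{ and the noise has finitely many factors.}\end{cases}$$
Among noises with finitely many factors, the second case is generic as soon as a nondegenerate solution is not isolated (Corollary 3.1). With infinitely many factors, every exponent between $1/2$ and $1$ occurs, up to a logarithmic factor (Example 4.3).

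The closest earlier work is that of Arellano, Hansen and Sentana [4]; see also [5]. They showed that moment equations which hold along a curve are overidentified, and studied efficient estimation of the curve. The general link between overidentification and efficiency is developed in [6], and faster than root-$N$ integration by control variates with known means in [7]. In our setting neither a curve of solutions nor a known mean is given. The ball must remain valid for problems with a unique solution and for nonsmooth problems, and this requirement produces the limit $\sqrt{\log N}/N$.

For a unique nondegenerate solution, our covariance reduces to the locally optimal one of [8,9]. Related uniformly valid confidence statements in stochastic optimization appear in [10,11]. To our knowledge, the optimal radius under the guarantee of [1] had not been determined for non-isolated solutions.

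Section 2 collects the geometry. Sections 3.1 and 3.2 prove the upper and lower bounds, and Section 4 gives examples.

## 2. Preliminaries

Norms are Euclidean or operator norms, and $\|g\|_{C^k}=\max_{j\le k}\sup_{\mathcal C}\|D^jg\|$. We write $A^\dagger$ for the Moore–Penrose inverse and $\Pi_X$ for the projection onto a closed convex set $X$. The level $\alpha\in(0,1/2)$ is fixed, and
$$\delta_N:=\sqrt{\log N}/N .$$

### 2.1. Error bound conditions and honest confidence regions

Let $\mathcal N(x)$ be the normal cone of $\mathcal C$ at $x$. For continuous $g:\mathcal C\to\mathbb R^n$, put
$$r_g(x)=\operatorname{dist}(-g(x),\mathcal N(x)),\qquad S(g)=\{x\in\mathcal C:r_g(x)=0\}.$$
The solution set $S(g)$ is nonempty and compact [12]. We say that $g$ satisfies EB$(c)$ if
$$\operatorname{dist}(x,S(g))\le c\,r_g(x)\quad\forall x\in\mathcal C.\tag{4}$$
This is the global normal map error bound, since $r_g(x)$ is the least norm of the normal map over the points that project to $x$.

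Let $\mathcal P(c,\sigma)$ be the class of laws $P$ of continuous random mappings whose mean $f=f_P$ is continuous and satisfies EB$(c)$, and for which
$$\sup_{x\in\mathcal C}\mathbb E\exp(\|F(x)-f(x)\|^2/\sigma^2)\le \mathrm e.\tag{5}$$
These are the hypotheses of [1, Theorem 3.5], with the moment condition placed on the norm and imposed at every point.

**Definition 2.1.** A ball with measurable centre $\hat x_N$ and radius $\hat r_N$ is *honest* if
$$P^N\{\operatorname{dist}(\hat x_N,S(f_P))\le\hat r_N\}\ge1-\alpha\quad\text{for all }N\text{ and all }P\in\mathcal P(c,\sigma).$$

A law is *smooth* if $\|F\|_{C^2}$ is essentially bounded. It has *finitely many factors* if $F=f+\sum_{k=1}^m\xi_k\varphi_k$, where $f,\varphi_k\in C^2$ are deterministic and $\xi$ is bounded and centred with nonsingular covariance. Our procedure is not told whether either property holds.

### 2.2. Nondegenerate solutions

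Let $\Gamma_y$ be the face of $\mathcal C$ with $y\in\operatorname{ri}\Gamma_y$. Let $E_y$ be its direction space and $\Pi_y$ the projector onto $E_y$. The cone $\mathcal N(y)$ spans $E_y^\perp$.

We say that $y$ has *margin* $\mu$ for $g$ if the closed ball of radius $\mu$ around $y-(I-\Pi_y)g(y)$ lies in the open set $\operatorname{ri}\Gamma_y+\operatorname{ri}\mathcal N(y)$. This has two consequences.

- **(M1)** If $x\in\mathcal C$, $\lambda\in\mathcal N(x)$ and $\|x-y\|+\|\lambda+g(y)\|+\|\Pi_yg(y)\|\le\mu$, then $x\in\operatorname{ri}\Gamma_y$ and $\lambda\in\operatorname{ri}\mathcal N(y)$.
- **(M2)** If $u\in E_y$, $\|u\|\le\mu$ and $\|b-g(y)\|\le\mu$, then $y+u\in\operatorname{ri}\Gamma_y$ and $\operatorname{dist}(-b,\mathcal N(y+u))=\|\Pi_yb\|$.

For (M1), note that $x+\lambda$ lies in the ball and projects to $x$. For (M2), decompose along $E_y\oplus E_y^\perp$.

Write $S=S(f)$. A solution $x$ is *nondegenerate* if $-f(x)\in\operatorname{ri}\mathcal N(x)$, that is, if it has a positive margin. Let $S^\circ$ be the set of such solutions. For $f\in C^2$ and $x\in S^\circ$, define the reduced Jacobian and its cokernel by
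$$J_x=\Pi_xDf(x)\Pi_x,\qquad K_x=E_x\cap\ker J_x^T .$$

**Lemma 2.1.** *Let $f\in C^2$ satisfy EB$(c)$, and let $\bar x\in S^\circ$ have margin $\mu$. Write $\Gamma,E,\mathcal N$ for $\Gamma_{\bar x},E_{\bar x},\mathcal N(\bar x)$.*

*(i) All solutions near $\bar x$ lie in $S^\circ\cap\operatorname{ri}\Gamma$, and $\|J_{\bar x}^\dagger\|\le c$. Hence the rank of $J_x$ is locally constant on $S^\circ$.*

*(ii) Let $f$ be monotone. Then $S=\{x\in\Gamma:-f(x)\in\mathcal N\}$ is convex and $S^\circ\subset\operatorname{ri}\Gamma$. For $y\in S$ and $0<\tau\le1$, the solution $y_\tau=(1-\tau)y+\tau\bar x$ has margin $\tau\mu$, and*
$$-f(y)-Df(y)(\bar x-y)\in-f(\bar x)+\mathcal N.\tag{6}$$
*Let $T$ be the direction space of $S$, and extend $J$ by $J_y=\Pi_EDf(y)\Pi_E$. Then, for all $y\in S$, we have $E\cap\ker J_y=E\cap\ker J_y^T=T$ and $\|J_y^\dagger\|\le c$.*

**Proof.** (i) The first claim is (M1). Let $u\perp\ker J_{\bar x}$, so that $u\in E$. By (M2), as $s\downarrow0$,
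$$r_f(\bar x+su)=s\|J_{\bar x}u\|+O(s^2).\tag{7}$$
A solution $x$ nearest to $\bar x+su$ is within $O(s)$ of $\bar x$. Thus $x-\bar x\in E$ and $\Pi_Ef(x)=0$, which gives $J_{\bar x}(x-\bar x)=O(s^2)$. So $x-\bar x$ is within $O(s^2)$ of $\ker J_{\bar x}$, and $\operatorname{dist}(\bar x+su,S)\ge s\|u\|-O(s^2)$. Now (4) gives $\|u\|\le c\|J_{\bar x}u\|$. Nonzero singular values are therefore at least $1/c$ throughout $S^\circ$, so the rank is locally constant.

(ii) Convexity of $S$ is standard [12]. For $x\in S$, the numbers $\langle f(\bar x),x-\bar x\rangle$ and $\langle f(x),\bar x-x\rangle$ are nonnegative. By monotonicity their sum is nonpositive, so both vanish. This gives $x\in\Gamma$ and $-f(x)\in\mathcal N$. The converse inclusion is immediate. Exchanging the roles of two nondegenerate solutions shows that they have the same face.

Let $z\in\mathcal C$ and $z_s=y_\tau+s(z-y_\tau)$. For $x\in\{y,\bar x\}$, monotonicity and $f(x)\perp E$ give
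$$\langle f(z_s),z_s-x\rangle\ge s\langle f(x),z-y_\tau\rangle .$$
Average these inequalities with weights $1-\tau$ and $\tau$, divide by $s$, and let $s\downarrow0$. Since $\mathcal N(y_\tau)=\mathcal N$, we obtain
$$-f(y_\tau)\in-(1-\tau)f(y)-\tau f(\bar x)+\mathcal N .$$
The margin follows from convexity of $\Gamma+\mathcal N$, and (6) follows by differentiating at $\tau=0$.

Since $\Pi_Ef=0$ on $S$, we have $J_yT=0$. For $y\in S^\circ$ and $u\in E\cap T^\perp$, we have $\operatorname{dist}(y+su,S)=s\|u\|$, so (7) at $y$ gives $\|u\|\le c\|J_yu\|$. This extends to $S$ by density. Finally, $J_y$ has positive semidefinite symmetric part, so $\ker J_y=\ker J_y^T$. ∎

The lower bounds use the following condition.

**Assumption 2.1.** Either (a) $S=S^\circ$, or (b) $f$ is monotone and $S^\circ\ne\emptyset$.

In case (a), the sets $S\cap\operatorname{ri}\Gamma$ partition $S$ into finitely many relatively open, hence compact, pieces. In case (b), we use the extension of $J$ above and put $K_y=T$. In both cases $J_y$ and $J_y^\dagger$ are Lipschitz on $S$, by Wedin's inequality [13]
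$$\|A^\dagger-B^\dagger\|\le3\max(\|A^\dagger\|,\|B^\dagger\|)^2\|A-B\|.$$

### 2.3. Control variates

Let $P$ be smooth, with an error bound and $S^\circ\neq\emptyset$. Let $\mathcal K\subset L^2(P)$ be the closed linear span of the centred variables
$$\langle\nu,F(x)\rangle,\qquad x\in S^\circ,\ \nu\in K_x .$$
Subtract from each component of $J_x^\dagger F(x)$ its orthogonal projection onto $\mathcal K$. Let $V(x)$ be the covariance matrix of what remains.

Let $q(V)$ be the $(1-\alpha)$-quantile of the norm of a centred normal vector with covariance $V$. The function $q$ is continuous, nondecreasing in the semidefinite order, homogeneous of degree $1/2$, and positive for $V\neq0$. Define
$$\varrho(P)=\inf_{x\in S^\circ}q(V(x)).\tag{8}$$
Under Assumption 2.1, $V$ is defined and continuous on all of $S$, and $\varrho=\min_Sq(V)$.

## 3. Optimal confidence regions

### 3.1. Non-asymptotic confidence regions: upper bounds

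We first describe conditions that can be checked on a sample mean $g$. Let $a\ge10$, $0<t\le1$ and $1\le w\le1/t$.

**Definition 3.1.** An *$(a,w)$-certificate* for $g$ consists of points $y_0,\dots,y_k\in\mathcal C$ and matrices $A_i=\Pi_{y_0}A_i\Pi_{y_i}$ such that, with $G_i=\Pi_{y_i}Dg(y_i)\Pi_{y_i}$:

1. each $y_i$ has margin $a^{10}t$ for $g$, and $\|\Pi_{y_i}g(y_i)\|<at$;
2. $\|A_0\|<a$ and $\|G_0-G_0A_0G_0\|<at$;
3. $\sum_{i\ge1}\|A_i\|<w$ and $\sum_{i\ge1}\|A_iG_i\|<awt$.

The matrix $A_0$ performs a Newton step, and the other matrices add control variates.

**Lemma 3.1.** *Let $f$ be continuous and satisfy EB$(c)$ with $c\le a$. Suppose that*
$$\|\tilde f\|_{C^2}\le a,\qquad\|f-\tilde f\|_\infty\le at^2,\qquad\|g-\tilde f\|_{C^1}\le at .$$
*Then every $(a,w)$-certificate for $g$ satisfies*
$$\operatorname{dist}\Big(y_0-\sum_{i=0}^kA_i\tilde f(y_i),\,S(f)\Big)\le a^{19}wt^2 .$$

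**Proof.** Write $\Pi_i=\Pi_{y_i}$. Since $r_f(y_i)\le r_g(y_i)+2at\le3at$, there are solutions $y_i+u_i$ with $\|u_i\|\le a^3t$. For $x\in\mathcal C$ with $\|x-y_i\|\le a^8t$,
$$\|f(x)-g(y_i)\|\le at^2+a^9t+at\le2a^9t.\tag{9}$$
Thus (M1) gives $u_i\in E_{y_i}$ and $\Pi_if(y_i+u_i)=0$. For $u\in E_{y_i}$ with $y_i+u\in\mathcal C$, Taylor's formula gives
$$\|\Pi_if(y_i+u)-\Pi_i\tilde f(y_i)-G_iu\|\le at^2+at\|u\|+a\|u\|^2/2.\tag{10}$$
Taking $u=u_i$ yields $\|\Pi_i\tilde f(y_i)+G_iu_i\|\le a^7t^2$. Hence
$$\Big\|\sum_{i\ge1}A_i\tilde f(y_i)\Big\|\le(a^4+a^7)wt^2 .$$

Now let $u=-\sum_{i\ge0}A_i\tilde f(y_i)\in E_{y_0}$. Using $\|\Pi_0\tilde f(y_0)\|\le2at$ and $wt\le1$, we get
$$\|u\|\le a^8t,\qquad\|u-A_0G_0u_0\|\le2a^8wt^2 .$$
By (M2), (9), (10) and $\|G_0\|\le2a$,
$$\begin{aligned}r_f(y_0+u)&=\|\Pi_0f(y_0+u)\|\\&\le\|(G_0A_0G_0-G_0)u_0\|+a^7t^2+4a^9wt^2+a^{17}t^2\le a^{18}wt^2 .\end{aligned}$$
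A last application of (4) completes the proof. ∎

Next we need a confidence ball for a mean that remains sharp when the variance is very small.

**Lemma 3.2.** *Let $\beta_N\to0$ and $N_1/N\to1$. There is a sequence $\eta_N\to0$ with the following property. For all large $N$, all $b>0$ and all iid vectors $W_1,\dots,W_{N_1}\in\mathbb R^n$ with $\|W_j\|\le b$, the sample mean $\bar W$ and sample covariance $\hat V$ satisfy*
$$\operatorname{Prob}\{\|\bar W-\mathbb EW_1\|>(1+\eta_N)q(\hat V)/\sqrt N+b\delta_N\}\le\alpha-\beta_N .$$

**Proof.** Take $b=1$. Let $\pi_N(\eta)$ be the supremum of the probability over all laws when $\eta_N$ is replaced by a fixed $\eta>0$. By a diagonal choice of $\eta_N$, it suffices to show that $\limsup\pi_N(\eta)<\alpha$.

Take laws approaching the upper limit, with covariances $V_N$ and $v_N=\operatorname{tr}V_N$. Along a subsequence, one of two cases occurs.

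If $Nv_N$ is bounded, Chebyshev's inequality bounds the probability by $v_N/(N_1\delta_N^2)\to0$.

Otherwise $Nv_N\to\infty$ and $V_N/v_N\to V\ne0$. The vectors $(W_j-\mathbb EW_j)/\sqrt{v_N}$ have norm $o(\sqrt N)$ and fourth moment $o(N)$. So Lindeberg's theorem applies, and $\hat V/v_N\to V$ in probability. The limiting probability is that of a centred normal vector with covariance $V$ having norm above $(1+\eta)q(V)$. This is less than $\alpha$. ∎

We also use a standard consequence of symmetrization and Dudley's inequality [14, Chapter 8]. The mean $\bar F$ of $M$ iid mappings with $\|F\|_{C^2}\le B$ satisfies
$$\mathbb E\|\bar F-\mathbb EF\|_{C^1}\le C_1B/\sqrt M,\qquad C_1=C_1(\mathcal C).\tag{11}$$
In the same way, the sample covariance of $F(x)$ and $F(x')$ converges at rate $M^{-1/2}$, uniformly in $(x,x')$.

**Theorem 3.1.** *For each $\mathcal C,c,\sigma,\alpha$ there is an honest ball with the following properties at every smooth $P\in\mathcal P(c,\sigma)$ with $S^\circ\ne\emptyset$.*

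*(i) $\sqrt N\,\hat r_N\le\varrho(P)+o_P(1)$.*

*(ii) Suppose that $P$ has finitely many factors. If $V$ vanishes at a point of $S^\circ$, or if Assumption 2.1 holds and $\varrho(P)=0$, then $\hat r_N=O_P(\sqrt{\log N}/N)$.*

**Proof.** *Construction.* Put
$$t=\sqrt{\delta_N},\qquad N_0=\lceil N/(\log N)^{1/4}\rceil,\qquad N_1=N-N_0,\qquad\beta_N=\frac{C_1}{t\sqrt{N_1}} .$$
Then $N_0^{-1/2}=o(t)$ and $\beta_N\to0$. Take $\eta_N$ from Lemma 3.2. For $N$ below a threshold depending only on $\mathcal C,c,\sigma,\alpha$, and whenever a step below fails, report a ball containing $\mathcal C$.

The first $N_0$ observations form a pilot sample with mean $g$. Require $B:=1+\max_{j\le N_0}\|F_j\|_{C^2}$ to be finite. For a certificate put $W(F)=\sum_iA_iF(y_i)$. Let $\hat V_0$ and $\hat V_1$ be the sample covariances of $W$ in the pilot sample and in the remaining sample.

Consider the $(a,w)$-certificates for $g$ with integers $a,w\le\log N$ and $a\ge\max\{10,c,2B,C_0\}$, where $C_0$ is given by (13) below. Select one that minimizes
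$$q(\hat V_0)/\sqrt N+a^{20}w\delta_N\tag{12}$$
to within $\delta_N$. Once the faces of the $y_i$ are fixed, all conditions are open and (12) is continuous. So the selection can be made measurably from a countable family.

Check that all remaining observations have $\|F_j\|_{C^2}\le B$, and that their mean $g'$ has $\|g'-g\|_{C^1}\le Bt$. Then report
$$\hat x_N=y_0-\sum_iA_ig'(y_i),\qquad\hat r_N=(1+\eta_N)\frac{q(\hat V_1)}{\sqrt N}+a^{20}w\delta_N .$$

*Coverage.* Let $P\in\mathcal P(c,\sigma)$ be arbitrary, and condition on the pilot sample. Call a mapping bad if it is not $C^2$ with norm at most $B$, and let $p$ be the probability of a bad mapping. If $(1-p)^{N_1}\le\alpha$, the checks are passed with probability at most $\alpha$, and coverage holds.

Otherwise $p\le\log(1/\alpha)/N_1$. Let $\tilde f$ be the mean of $F$ given that it is not bad, so that $\|\tilde f\|_{C^2}\le B$. If $p>0$, then (5) and Jensen's inequality give $\mathbb E[\|F(x)-f(x)\|\mid\text{bad}]\le\sigma\sqrt{\log(\mathrm e/p)}$. Therefore
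$$\|f-\tilde f\|_\infty\le\frac{\sigma p}{1-p}\sqrt{\log(\mathrm e/p)}\le C_0\delta_N,\qquad C_0=C_0(\sigma,\alpha).\tag{13}$$
If $p=0$, then $\tilde f=f$.

Condition further on no remaining observation being bad. These observations are then iid with mean $\tilde f$. By (11), $\|g'-\tilde f\|_{C^1}\le Bt$ except with probability $\beta_N$. By Lemma 3.2, except with probability $\alpha-\beta_N$,
$$\|W(g')-W(\tilde f)\|\le(1+\eta_N)q(\hat V_1)/\sqrt N+B(a+w)\delta_N .$$
If both bounds hold and the checks are passed, Lemma 3.1 applies. Since $a^{19}w+B(a+w)\le a^{20}w$, the ball contains a solution. This proves honesty.

*Proof of (i).* Fix $\eta>0$ and take $y_0\in S^\circ$ with $q(V(y_0))<\varrho+\eta$. Put $A_0=J_{y_0}^\dagger$. By the definition of $\mathcal K$, there are $y_1,\dots,y_k\in S^\circ$ and matrices $A_i$ with rows in $K_{y_i}$ such that $q(\operatorname{Cov}W)<\varrho+\eta$. We may replace $A_i$ by $\Pi_{y_0}A_i$, which replaces $W$ by $\Pi_{y_0}W$ and does not increase the quantile.

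We have $A_iJ_{y_i}=0$ for $i\ge1$ and $\|g-f\|_{C^1}=o_P(t)$. So, for some fixed $a$ and $w$, these data form a certificate with probability tending to one. The value of (12) at the selected certificate is thus at most $(\varrho+\eta+o_P(1))/\sqrt N$. In particular, its $\hat V_0$ is bounded in probability.

With probability tending to one, $B$ exceeds the essential supremum of $\|F\|_{C^2}$ and both checks are passed. Uniformly over the candidates,
$$\|\hat V_1-\hat V_0\|=O_P(\log^2N/\sqrt{N_0})=o_P(1).$$
Continuity of $q$ proves (i).

*Proof of (ii).* Every $W$ is now an affine function of $\xi$, and both sample covariances of $\xi$ converge to the same nonsingular matrix. So, with probability tending to one, $\hat V_1\preceq2\hat V_0$ for all certificates at once. It suffices to exhibit a candidate for which (12) is $O(\delta_N)$.

Let $V(x)=0$. As $\mathcal K$ is finite dimensional, we can choose the $y_i$ and $A_i$ above so that
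$$J_x^\dagger F(x)+\sum_{i\ge1}A_iF(y_i)=0\quad\text{almost surely}.$$
If $x\in S^\circ$, take $y_0=x$, which gives $\hat V_0=0$.

Otherwise $f$ is monotone. Take $y_0=x_\tau$ as in Lemma 2.1(ii), with $\tau=(a^{10}+1)t/\mu$, and take $A_0=J_{y_0}^\dagger$. For large fixed $a,w$, this is a certificate with probability tending to one. Moreover $W=J_{y_0}^\dagger F(y_0)-J_x^\dagger F(x)=O(t)$. Hence $q(\hat V_0)/\sqrt N=O(t/\sqrt N)=O(\delta_N)$. ∎

**Remark 3.1.** The coverage proof uses neither the rule (12) nor the restriction $a,w\le\log N$. Any certificate chosen measurably from the pilot sample, with $a\ge\max\{10,c,2B,C_0\}$ and $w\le1/t$, gives an honest ball.

The next result shows that the fast rate needs no special relation between the noise and the mean mapping.

**Corollary 3.1.** *Let $f\in C^2$ satisfy EB$(c)$ and have a nondegenerate solution that is not isolated in $S$. Let $\xi\in\mathbb R^m$ be bounded and centred with nonsingular covariance. For an open dense set of $(\varphi_1,\dots,\varphi_m)\in(C^2)^m$, the law of $f+\sum_k\xi_k\varphi_k$ has $V\equiv0$. If this law satisfies (5), the ball of Theorem 3.1 has radius $O_P(\sqrt{\log N}/N)$.*

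**Proof.** At a non-isolated $x\in S^\circ$, a limit of normalized secants of $S$ lies in $E_x\cap\ker J_x$. By Lemma 2.1(i), $K_{x'}\ne\{0\}$ at all solutions $x'$ near $x$. Choose distinct such solutions $x_1,\dots,x_m$ and nonzero $\nu_i\in K_{x_i}$.

The continuous linear map $(\varphi_k)\mapsto[\langle\nu_i,\varphi_k(x_i)\rangle]_{i,k}$ is onto $\mathbb R^{m\times m}$. Its value is therefore invertible on an open dense set. There $\mathcal K$ contains every $\xi_k$, so $V\equiv0$. ∎

### 3.2. Non-asymptotic confidence regions: lower bounds

A perturbation of $f$ usually destroys the error bound when solutions are not isolated. The main task is to show that the conditions used in Section 3.1 are the only first-order obstructions. We prove that if $h(y)\perp K_y$ on $S$, then a second-order correction of $f+\epsilon h$ satisfies an error bound uniformly in $\epsilon$.

For monotone problems we begin with the linearization. The argument combines a gap estimate at a nondegenerate solution, as in Mangasarian [15], with Robinson's use of a Slater point [16].

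**Lemma 3.3.** *In the setting of Lemma 2.1(ii), there are $c_1,b_0>0$, depending only on $f$, with the following property. Let $y\in S$, $b\perp T$, $\|b\|\le b_0$ and $\ell(x)=f(y)+Df(y)(x-y)+b$. For every $x\in\mathcal C$ there is $x'\in\Gamma$ with $-\ell(x')\in\mathcal N$ and $\|x'-x\|\le c_1r_\ell(x)$.*

**Proof.** Constants $C$ depend only on $f$. On $\operatorname{aff}\Gamma$, the mapping $\Pi_E\ell$ takes values in $E\cap T^\perp=\operatorname{range}J_y$. Put $x^*=\bar x-J_y^\dagger b$ and $\lambda^*=-\ell(x^*)$. Then $\Pi_E\lambda^*=0$. By (6), $x^*$ has margin $\mu/2$ for $\ell$ if $b_0$ is small.

Let $r=r_\ell(x)=\|\ell(x)+\lambda\|$ with $\lambda\in\mathcal N(x)$. Since $\ell$ is monotone,
$$\langle\lambda,x-x^*\rangle+\langle\lambda^*,x^*-x\rangle\le r\operatorname{diam}\mathcal C .$$
The first term equals $\max_{z\in\mathcal C}\langle\lambda,z-x^*\rangle$. Within a ball of fixed radius, $\mathcal C-x^*$ coincides with the polar cone of $\mathcal N$. So this term is at least $\operatorname{dist}(\lambda,\mathcal N)/C$. The second term is at least $(\mu/2)\operatorname{dist}(x,\operatorname{aff}\Gamma)$, and hence at least $\operatorname{dist}(x,\Gamma)/C$ by Hoffman's bound for linear systems [12].

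Thus $x_1=\Pi_\Gamma x$ satisfies $\|x_1-x\|+\operatorname{dist}(-\ell(x_1),\mathcal N)\le Cr$. Put $x_2=x_1-J_y^\dagger\ell(x_1)$. Then $\Pi_E\ell(x_2)=0$, $\|x_2-x\|\le Cr$, and $x_2-\ell(x_2)$ is within $Cr$ of the convex set $\Gamma+\mathcal N$.

That set contains the ball of radius $\mu/2$ around $x^*-\ell(x^*)$. So, with $\tau=\min\{1,2Cr/\mu\}$, the point $x'=(1-\tau)x_2+\tau x^*$ satisfies $x'-\ell(x')\in\Gamma+\mathcal N$. Since $x'\in\operatorname{aff}\Gamma$ and $\ell(x')\perp E$, it follows that $x'\in\Gamma$ and $-\ell(x')\in\mathcal N$. Finally, $\|x'-x\|\le Cr+\tau\operatorname{diam}\mathcal C$. ∎

**Lemma 3.4.** *Let $f\in C^2$ satisfy EB$(c_f)$ and Assumption 2.1. There is $c_0\ge c_f$ such that, for each $L\ge1$, there are $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $h$ be $L$-Lipschitz with $\|h\|_\infty\le L$ and $h(y)\perp K_y$ for all $y\in S$. Then some continuous $g$ satisfies EB$(c_0)$ and*
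$$\|g-f-\epsilon h\|_\infty\le C\epsilon^2.\tag{14}$$
*Moreover, if $x\in\mathbb R^n$, $\operatorname{dist}(x,S(g))\le L\epsilon$, and $y$ is a point of $S$ nearest to $x$, then*
$$\|J_y^\dagger J_y(x-y)+\epsilon J_y^\dagger h(y)\|\le\operatorname{dist}(x,S(g))+C\epsilon^2.\tag{15}$$
*In case (a), any $c_0>c_f$ will do.*

**Proof.** Implied constants depend only on $f$, $c_f$ and $L$.

*Case (a).* For each face $\Gamma$, extend $J_y^\dagger h(y)$ from $S\cap\operatorname{ri}\Gamma$ to a Lipschitz mapping on $\mathbb R^n$ with values in the direction space of $\Gamma$. Multiply it by a Lipschitz cutoff equal to one on $S\cap\operatorname{ri}\Gamma$. Choose the supports compact and disjoint, and so small that the facet inequalities inactive on $\operatorname{ri}\Gamma$ stay strict there. Let $v$ be the sum of these mappings.

For small $\epsilon$, the mapping $\psi=\mathrm{id}+\epsilon v$ is a bijection of $\mathbb R^n$ with bi-Lipschitz constant $1+O(\epsilon)$. It preserves the sign of each facet constraint, so it maps each relatively open face onto itself. Put
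$$f_\epsilon=f+\epsilon(h-Df\,v),\qquad g=f_\epsilon\circ\psi .$$
Taylor's formula gives (14). For $y\in S$, the condition $h(y)\perp K_y$ gives $\Pi_y(h-Df\,v)(y)=0$. The solutions have a common positive margin by compactness, so (M2) gives $S\subset S(f_\epsilon)$.

By (4), (M1) and (M2), there is $\mu'>0$ with the following property. If $r_f(x)\le\mu'$, then $x$ lies in the same open face as a nearest solution $y$, and $r_f(x)=\|\Pi_yf(x)\|$. For such $x$,
$$r_{f_\epsilon}(x)\ge\|\Pi_yf_\epsilon(x)\|\ge r_f(x)-O(\epsilon)\|x-y\|\ge(1-O(\epsilon))r_f(x).$$
The last bound also holds when $r_f(x)>\mu'$, because $\|f_\epsilon-f\|_\infty=O(\epsilon)$. So $f_\epsilon$ has solution set $S$ and modulus $(1+O(\epsilon))c_f$. Since $r_g=r_{f_\epsilon}\circ\psi$, the mapping $g$ has solution set $\psi^{-1}(S)$ and modulus $(1+O(\epsilon))c_f$.

*Case (b).* Use the notation of Lemmas 2.1(ii) and 3.3. Put $R=(4c_f+8c_1)L$, $d(x)=\operatorname{dist}(x,S)$ and
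$$e(x)=\Pi_T(f+\epsilon h)(\Pi_\Gamma x).$$
On $S$, the mappings $\Pi_Tf$ and $\Pi_Th$ vanish, and so does the derivative of $\Pi_Tf$ along $E$. Also, $\Pi_\Gamma$ maps $\{d\le2R\epsilon\}$ into the convex set $\Gamma\cap\{d\le2R\epsilon\}$. Hence, on $\{d\le2R\epsilon\}$, the mapping $e$ is $O(\epsilon)$-Lipschitz and has size $O(\epsilon^2)$.

Let $\chi$ be continuous with values in $[0,1]$, equal to one for $d\le R\epsilon$ and to zero for $d\ge2R\epsilon$. Define
$$g=f+\epsilon h-\chi e,\qquad\mathcal A=\{x\in\Gamma:-g(x)\in\mathcal N\}\subset S(g).$$
Then (14) holds, and $\|g-f\|_\infty\le2L\epsilon$ for small $\epsilon$.

Suppose first that $r_g(x_0)\le2L\epsilon$. A nearest $y\in S$ satisfies $\|x_0-y\|\le4c_fL\epsilon$. On $\mathcal B=\{x\in\mathcal C:\|x-y\|\le R\epsilon\}$, the mapping
$$b(x)=g(x)-f(y)-Df(y)(x-y)$$
has size and Lipschitz constant $O(\epsilon)$. On $\mathcal B\cap\Gamma$, its values are orthogonal to $T$.

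We run an iteration of Lyusternik–Graves type. Given $x_k\in\mathcal B$, apply Lemma 3.3 with the vector $b(\Pi_\Gamma x_k)$ to get $x_{k+1}\in\Gamma$. Since $\operatorname{dist}(x_k,\Gamma)\le\|x_{k+1}-x_k\|$,
$$\|x_{k+1}-x_k\|\le c_1r_g(x_k)+O(\epsilon)\|x_{k+1}-x_k\| .$$
So the step has length at most $2c_1r_g(x_k)$. If $x_{k+1}\in\mathcal B$, then
$$r_g(x_{k+1})\le\operatorname{dist}(-g(x_{k+1}),\mathcal N)\le\|b(x_{k+1})-b(\Pi_\Gamma x_k)\|\le r_g(x_k)/2 .$$
By induction, the total length is at most $4c_1r_g(x_0)\le8c_1L\epsilon$, so the iterates do stay in $\mathcal B$. They converge to a point of $\mathcal A$. Thus $\operatorname{dist}(x_0,\mathcal A)\le4c_1r_g(x_0)$.

This applies in particular to every point of $S$. Hence, if $r_g(x)>2L\epsilon$,
$$\operatorname{dist}(x,\mathcal A)\le d(x)+8c_1L\epsilon\le(2c_f+4c_1)r_g(x).$$
So $S(g)=\mathcal A$, and EB$(c_0)$ holds with $c_0=2c_f+4c_1$.

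*Proof of (15).* Let $s\in S(g)$ be nearest to $x$. By (4) and (14), $\operatorname{dist}(s,S)=O(\epsilon)$, so $\|s-y\|=O(\epsilon)$. In case (a), put $E=E_y$. In both cases the description of $S(g)$ gives $s-y\in E$ and $\Pi_Eg(s)=\Pi_Ef(y)=0$. Hence
$$J_y(s-y)+\epsilon\Pi_Eh(y)=O(\epsilon^2).$$
Multiply by $J_y^\dagger$ and use $\|J_y^\dagger J_y\|\le1$. ∎

The correction in (14) can be hidden in a scenario that is rarely sampled. This device goes back to Bahadur and Savage [17].

**Lemma 3.5.** *Let $P$ be smooth and satisfy (5) strictly. Let $Q_N\ll P$ converge to $P$ in total variation, and let $0<p_N\to0$. For all large $N$, the following holds for every continuous $g$ that satisfies EB$(c)$ and*
$$\|g-f_{Q_N}\|_\infty\le\tfrac\sigma2\,p_N\sqrt{\log(1/p_N)} .$$
*Every honest ball meets $S(g)$ with $Q_N^N$-probability at least $1-\alpha-Np_N$.*

**Proof.** Let $Q'$ draw from $Q_N$ with probability $1-p_N$, and otherwise return the mapping $f_{Q_N}+(g-f_{Q_N})/p_N$. Its mean is $g$. The added mapping contributes at most $p_N^{3/4}$ to the expectation in (5). The rest converges to its value under $P$, uniformly in $x$ and $g$, because $F$ is bounded. So $Q'\in\mathcal P(c,\sigma)$ for large $N$. The total variation distance between $Q'^N$ and $Q_N^N$ is at most $Np_N$. ∎

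**Theorem 3.2.** *Let $P$ be smooth and satisfy (5) strictly. Suppose that its mean satisfies an error bound and Assumption 2.1. Let $c\ge c_0$, with $c_0$ from Lemma 3.4. Then every ball that is honest over $\mathcal P(c,\sigma)$ has the following properties.*

*(i) If $P^N\{\sqrt N\,\hat r_N\le R\}\to1$, then $R\ge\varrho(P)$.*

*(ii) If $J_y\ne0$ for all $y\in S$, there is $\kappa>0$ such that $P^N\{\hat r_N>\kappa\sqrt{\log N}/N\}\ge1/4$ for all large $N$.*

**Proof.** Let $\hat y$ be a measurable choice of a point of $S$ nearest to $\hat x_N$. With $\epsilon$ specified below, put
$$u_N=\epsilon^{-1}J_{\hat y}^\dagger J_{\hat y}(\hat x_N-\hat y).$$

(i) We use the Gaussian prior argument of local asymptotic theory [18]. Take $\epsilon=N^{-1/2}$ and suppose that $R<R'<\varrho$.

Let $(\phi_j)$ be an orthonormal basis of the centred variables in $L^2(P)$ that are orthogonal to $\mathcal K$. The mappings $h_j=\mathbb E[\phi_jF]$ are Lipschitz and satisfy $h_j(y)\perp K_y$ on $S$. Put $H(y)=J_y^\dagger[h_1(y),\dots,h_m(y)]$. By Parseval's identity, $H(y)H(y)^T$ increases to $V(y)$ as $m$ increases.

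Let $Z$ be standard normal in $\mathbb R^m$. By Dini's theorem and compactness, we can fix $m$ and $\tau>0$ such that
$$\gamma:=\sup_{y\in S}\operatorname{Prob}\Big\{\tfrac{\tau}{\sqrt{1+\tau^2}}\|H(y)Z\|\le R'\Big\}<1-\alpha.\tag{16}$$

For fixed $\theta\in\mathbb R^m$, let $Q_\theta$ have $P$-density
$$\frac{(1+\epsilon\theta^T\phi/2)^2}{1+\epsilon^2\|\theta\|^2/4}.$$
Its mean is $f+\epsilon h+O(\epsilon^2)$, where $h=\sum_j\theta_jh_j$. Take $g$ from Lemma 3.4, with $L\ge R$. Since $\|g-f_{Q_\theta}\|_\infty=O(1/N)$, Lemma 3.5 applies with $p_N=N^{-1}(\log N)^{-1/4}$. So the ball meets $S(g)$ with $Q_\theta^N$-probability at least $1-\alpha-o(1)$.

These densities are differentiable in quadratic mean with score $\phi$. Put $\Delta_N=N^{-1/2}\sum_j\phi(F_j)$. By [18, Theorem 7.2],
$$\frac{dQ_\theta^N}{dP^N}=(1+o_P(1))\Lambda(\theta,\Delta_N),\qquad\Lambda(\theta,z)=\exp(\theta^Tz-\|\theta\|^2/2).$$
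By Le Cam's lemmas [18, Chapter 6], $Q_\theta^N$ is contiguous to $P^N$, and $\Delta_N$ converges in law to $Z+\theta$ under $Q_\theta^N$.

In particular, $\hat r_N\le R\epsilon$ with $Q_\theta^N$-probability tending to one. By (15), the event $A_N(\theta)=\{\|u_N+H(\hat y)\theta\|\le R'\}$ has $Q_\theta^N$-probability at least $1-\alpha-o(1)$. Hence, for every $M>0$,
$$1-\alpha-\operatorname{Prob}\{\|Z+\theta\|>M\}\le\liminf_N\mathbb E_P\big[\Lambda(\theta,\Delta_N)\mathbf 1_{A_N(\theta)}\mathbf 1_{\{\|\Delta_N\|\le M\}}\big].\tag{17}$$

Let $\pi$ be the centred normal law with covariance $\tau^2I$, and put $\bar\Lambda(z)=\int\Lambda(\theta,z)\pi(d\theta)$. Then $\mathbb E\bar\Lambda(Z)=1$. The probability measure $\Lambda(\theta,z)\pi(d\theta)/\bar\Lambda(z)$ is normal with covariance $\tau^2I/(1+\tau^2)$.

By Anderson's inequality [18, Lemma 8.5], shifting a centred normal vector cannot increase the probability of a centred ball. So, for every sample,
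$$\int\Lambda(\theta,\Delta_N)\mathbf 1_{A_N(\theta)}\,\pi(d\theta)\le\gamma\bar\Lambda(\Delta_N).$$
Integrate (17) against $\pi$. Fatou's lemma and the central limit theorem under $P$ give
$$1-\alpha-\operatorname{Prob}\{\sqrt{1+\tau^2}\,\|Z\|>M\}\le\gamma\,\mathbb E[\bar\Lambda(Z)\mathbf 1_{\{\|Z\|\le M\}}]\le\gamma .$$
Letting $M\to\infty$ contradicts (16).

(ii) For $\|u\|\le1$, extend $h_u(y)=J_yu$ from $S$ to $\mathcal C$, with size and Lipschitz constant at most some $L\ge1$ independent of $u$. Clearly $h_u(y)\perp K_y$. Put $\kappa_1=\sigma/(32L)$ and $\epsilon=\kappa_1\delta_N$. Lemma 3.4 gives $g_u$ with $\|g_u-f\|_\infty\le2L\epsilon$ for large $N$.

Apply Lemma 3.5 with $Q_N=P$ and $p_N=1/(8N)$. The ball meets $S(g_u)$ with $P^N$-probability at least $3/8$. For fixed $\kappa\le\kappa_1$ and all large $N$, (15) then gives, for every such $u$,
$$P^N\{\hat r_N>\kappa\delta_N\}+P^N\{\|u_N+J_{\hat y}^\dagger J_{\hat y}u\|\le2\kappa/\kappa_1\}\ge3/8 .$$
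Average over $u$ uniform in the unit ball. The matrix $J_{\hat y}^\dagger J_{\hat y}$ is a nonzero orthogonal projector. So, for each sample, the second event confines $u$ to a slab of width $4\kappa/\kappa_1$. Its average probability is at most $1/8$ when $\kappa$ is small. ∎

Both bounds hold at the single law $P$. They therefore apply even to an honest ball designed with $P$ in mind. Together with Theorem 3.1, they give a dichotomy.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.2, suppose that $P$ has finitely many factors and that $J_y\neq0$ on $S$. If $\varrho(P)>0$, the optimal radius at $P$ is asymptotic to $\varrho(P)/\sqrt N$, in the sense of Theorems 3.1(i) and 3.2(i). If $\varrho(P)=0$, it has order $\sqrt{\log N}/N$. The ball of Theorem 3.1 attains the optimum in both cases.*

## 4. Examples

In this section $c$ and $\sigma$ are large enough for Theorem 3.2 to apply.

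**Example 4.1 (Equal pointwise laws).** In (3), $f$ is monotone, $J=\operatorname{diag}(1,0)$, and $\mathcal K$ is spanned by $\xi_1\sin\omega s+\xi_2\cos\omega s$ for $|s|<1$. If $\omega=0$, then $V=\operatorname{diag}(1/2,0)$ and $\varrho=z_{1-\alpha/2}/\sqrt2$, where $z_{1-\alpha/2}$ is the standard normal quantile. If $\omega\ne0$, then $\mathcal K$ contains both factors and the optimal order is $\sqrt{\log N}/N$. In both cases $F(x,\xi)$ has covariance $I/2$ everywhere.

**Example 4.2 (Monotone affine problems).** Let $f$ be affine and monotone with a nondegenerate solution. An error bound holds by polyhedrality and compactness [12]. Put $d=\dim S$, and suppose that $d':=\operatorname{rank}J\ge1$. Let the noise have $m$ factors with $\varphi_k(x)=M_kx+b_k$. For Lebesgue almost every $(M_k,b_k)_{k\le m}$, the optimal order is
$$\sqrt{\log N}/N\quad\text{if }m\le d(d+1),\qquad\quad N^{-1/2}\quad\text{if }m>d(d+1)+d/d' .$$

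To prove this, take an affine basis $x_0,\dots,x_d\in S^\circ$ of $\operatorname{aff}S$. Take an orthonormal basis $(\nu_i)$ of $E$ whose first $d$ vectors span $T$. The family of vectors $v_{ij}=(\langle\nu_i,\varphi_k(x_j)\rangle)_k\in\mathbb R^m$ is a surjective linear function of the coefficients.

The space $\mathcal K$ corresponds to the span of the $d(d+1)$ vectors with $i\le d$. Almost everywhere it has dimension $\min\{m,d(d+1)\}$. In the first case this gives $V\equiv0$.

In the second case, consider the other vectors modulo that span. The condition $V(x)=0$ says that a certain affine mapping from $\operatorname{aff}S$ to a space of dimension $d'(m-d(d+1))>d$ vanishes at $x$. Its values at $x_0,\dots,x_d$ are linearly independent almost everywhere. It then has no zero, so $\varrho>0$. Corollary 3.2 gives both claims.

**Example 4.3 (Intermediate rates).** Let $\mathcal C=[-1,1]^2$ and $0<\beta<1$, and let $\xi_k$ be independent random signs. Choose smooth $\chi_k:\mathbb R\to[0,1]$ with disjoint supports in $[-1/2,1/2]$, with $\chi_k(s_k)=1$ at some point $s_k$, and with $\|\chi_k\|_{C^2}=O(k^4)$. The law of
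$$F(x,\xi)=\Big(x_1+\sum_{k\ge1}2^{-\beta k}\xi_k,\ \ \sum_{k\ge1}2^{-k}\xi_k\chi_k(x_2)\Big)^T$$
is smooth. Its optimal radius has order
$$\rho_N=N^{-1/2}(\log N/N)^{\beta/2}.$$

Let $m$ be the least integer with $2^{-m}\le\sqrt N\delta_N$. For the upper bound, use Remark 3.1 with $y_0=0$, $A_0=\operatorname{diag}(1,0)$ and
$$y_k=(0,s_k),\qquad A_k=-2^{(1-\beta)k}\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad1\le k\le m .$$
With probability tending to one, this is a certificate with fixed $a$ and with $w\asymp2^{(1-\beta)m}=o(1/t)$. Since $\|W\|=O(2^{-\beta m})$, the radius is $O_P(2^{-\beta m}N^{-1/2}+w\delta_N)=O_P(\rho_N)$.

For the lower bound, fix a small $\eta>0$ and let $Q_N$ have $P$-density $1+\eta\xi_m/\sqrt N$. The chi-squared divergence of $Q_N^N$ from $P^N$ is at most $\mathrm e^{\eta^2}-1$, so their total variation distance is $O(\eta)$. The mapping
$$g(x)=(x_1+\eta2^{-\beta m}N^{-1/2},\,0)^T$$
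satisfies EB$(1)$ and is within $\eta\delta_N$ of $f_{Q_N}$. Apply Lemma 3.5 with $p_N=2\eta/(\sigma N)$. Under $P$, an honest ball meets both $S$ and $S(g)$ with probability at least $1-2\alpha-O(\eta)>0$. These segments are $\eta2^{-\beta m}N^{-1/2}$ apart, so the radius cannot be $o_P(\rho_N)$.

## 5. Summary

A known error bound restricts the mean mapping along the whole solution set. When solutions are not isolated, these restrictions can cancel sampling noise. For smooth problems on a polytope with a non-isolated nondegenerate solution and generic noise with finitely many factors, they reduce the radius of [1] from order $N^{-1/2}$ to order $\sqrt{\log N}/N$ with no loss of finite-sample validity. Under the hypotheses of Theorem 3.2 the constant $\varrho$ is optimal, and so is the faster rate when the reduced Jacobians are nonzero.

The radius statements are asymptotic in fixed dimension. The constants in the construction are far too large for direct numerical use, and we do not claim that the certificate can be selected efficiently. The lower bounds concern the full class $\mathcal P(c,\sigma)$, so further knowledge of the form of $F$ may permit smaller balls. We leave open the problems outside Assumption 2.1, and monotone problems with degenerate solutions when the stated modulus is below $c_0$.
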